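\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Z}{\mathbb{Z}}

\title{The Invariant Measure of Locally Communicating Random Walks in the Orthant: Which Finite Sums of Geometric Terms Occur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study homogeneous random walks with bounded jumps in an orthant of any dimension. The walks are locally communicating: neighbouring states can reach each other in a bounded number of jumps. We give a necessary and sufficient condition for a strictly positive finite sum of geometric terms to be the invariant measure of some such walk. Complex ratios, degenerate terms and polynomial factors are allowed, and the condition involves only the measure. When it holds, every locally communicating walk for which the measure is balanced in the interior can be modified near the boundary so that the measure becomes invariant. The width of the modified layer and the length of the new jumps are finite but not prescribed. For ratios in $(0,1)$, we show that an invariant sum of two or more terms has at least two positive coefficients and at least one negative coefficient, and that all such counts occur in a suitable dimension.
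\end{abstract}

\section{Introduction}

This paper concerns random walks in the orthant $\N^d$ whose jumps are bounded and whose rates are translation invariant along each face. We ask which measures of the form
\begin{equation}\label{eq:sum}
m(x)=\sum_{\rho\in\Gamma}\alpha(\rho)\rho^x,\qquad \rho^x=\rho_1^{x_1}\cdots\rho_d^{x_d},
\end{equation}
with $\Gamma$ finite, are invariant for such a walk.

Such measures give performance characteristics in closed form. They are also the basis of an approximation method, in which one changes the boundary rates of an intractable walk until a chosen measure becomes invariant, and then bounds the error~\cite{CBG16}. To use this method one has to know which measures can be chosen.

For nearest-neighbour walks in the quarter-plane, Chen, Boucherie and Goseling~\cite{CBG15} found three necessary conditions. Every term is balanced in the interior, the terms are pairwise-coupled, and a sum of several terms has a negative coefficient. They left open sufficient conditions, higher dimensions and longer jumps, and noted that their proofs rely on the balance equations being quadratic.

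Our \emph{main contribution}, Theorem~\ref{thm:main}, treats these three questions together for locally communicating walks (Definition~\ref{def:comm}). For ratios in $(0,1)$ it reads as follows. Choose a non-empty set $I$ of coordinates and group the terms of~\eqref{eq:sum} that agree in these coordinates. Multiply each group by a real constant and call the resulting sum $f$. Write $x=(r,y)$, where $r$ contains the coordinates in $I$, and let $r$ range over all of $\Z^I$. Then a strictly positive $m$ is invariant for some locally communicating walk \emph{if and only if} every non-zero $f$ obtained in this way is negative everywhere or satisfies
\[
\sum_y\ \sup_{r\in\Z^I}f(r,y)=\infty .
\]
The theorem also covers complex ratios, zero ratios and polynomial factors. Moreover, when the condition holds, the interior rates may be those of any locally communicating walk for which $m$ is balanced in the interior. We do not fix the jump length or the width of the boundary layer in advance, and we obtain no bound on them.

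For ratios in $(0,1)$ we obtain three further results. Theorem~\ref{thm:test} is a sufficient test in terms of convex hulls. Theorem~\ref{thm:signs} determines which numbers of positive and negative coefficients are possible when the dimension is free. Theorem~\ref{thm:mixture} excludes all non-trivial positive mixtures, finite or not, for irreducible walks in the $d$-dimensional version of the model of~\cite{CBG15}.

The closest earlier work deals with nearest-neighbour walks. In the quarter-plane, \cite{CBG16} detects finite sums for a given walk and constructs boundary rates for certain pairwise-coupled sets, and \cite{AD} finds a class of walks with three terms. Countable sums arise in the compensation approach~\cite{AWZ}, and necessary conditions for them are given in~\cite{CBG13}. Bai and Goseling~\cite{BG} show that interior balance suffices if the boundary rates may be inhomogeneous. Dieker and Moriarty~\cite{DM} settle the analogous problem for reflected Brownian motion in a wedge. In any dimension, Bayer and Boucherie~\cite{BB} select rates face by face for a single geometric term. We know of no earlier characterization for several terms in dimension three or more.

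We take the face-by-face scheme from~\cite{BB} and the use of Farkas' lemma from~\cite{CBG15}. The new step is to let the boundary layer and the jumps grow, and to show by a Harnack-type estimate that the dual solutions have a non-zero summable limit.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} proves the characterization. Sections~\ref{sec:structure} and~\ref{sec:signs} treat the structure of $\Gamma$ and the signs of the coefficients. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

Let $D=\{1,\dots,d\}$ and $S=\N^d$. We write $e_i$ for the unit vectors, and measure distances in the maximum norm $\|\cdot\|$. A random walk $q$ jumps from $x$ to $x+s$, $s\ne0$, at rate $q_s(x)\ge0$, where $q_s(x)=0$ if $x+s\notin S$. All walks in this paper have \emph{bounded jumps} and are \emph{homogeneous}. This means that for some $N\ge1$, which depends on the walk,
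\begin{equation}\label{eq:hom}
q_s(x)=0\ \text{ if }\|s\|>N,\qquad q_s(x)=q_s\big(\min(x_1,N),\dots,\min(x_d,N)\big).
\end{equation}
In particular, the rates take finitely many values. For a function $f$ put
\[
(fq)(x)=\sum_s f(x-s)q_s(x-s)-f(x)\sum_s q_s(x),
\]
omitting states outside the state space. We call $f$ \emph{balanced at $x$} if $(fq)(x)=0$. If $\gamma$ exceeds all total rates, then $fP=f+fq/\gamma$ defines a stochastic matrix $P$, so our results apply to discrete time as well. An irreducible walk with a positive summable solution of $mq=0$ is positive recurrent, and $m$ is its invariant measure.

\begin{definition}[Local communication]\label{def:comm}
A walk is \emph{locally communicating} if there is an $L$ such that any two states $x$ and $x+e_i$ can reach each other in at most $L$ jumps.
\end{definition}

Conditions of this kind are standard in large deviations theory~\cite{DE}. The definition covers every walk in which the jumps $\pm e_i$ have positive rate wherever they are possible, and every irreducible open Jackson network of single-server queues.

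For $I\subset D$ let $S_I=\Z^I\times\N^{D\setminus I}$, with states $(r,y)$. The walk $q^I$ on $S_I$ uses at $(r,y)$ the rates of $q$ at $((N,\dots,N),y)$. It is translation invariant in $r$, so its $y$-component is a Markov chain, the induced chain of~\cite{FMM}. Thus $q^\emptyset=q$, and $q^D$ consists of the interior rates. If $q$ is locally communicating, then so is $q^I$, as one sees by taking $r$ large.

\begin{definition}[Generalized sum]
A \emph{generalized sum of geometric terms} is a real function on $S$ given by a finite sum
\begin{equation}\label{eq:gen}
m(x)=\sum_{\rho,k}\alpha(\rho,k)\prod_{i=1}^d\binom{x_i}{k_i}\rho_i^{x_i-k_i},
\end{equation}
where $\alpha(\rho,k)\in\mathbb C$, $k\in\N^d$, $\rho\in\mathbb C^d$ and all $|\rho_i|<1$. If $\rho_i=0$, the $i$-th factor is the indicator of $x_i=k_i$.
\end{definition}

By partial fractions, this says that the generating function of $m$ is rational, with a denominator that is a product of univariate polynomials without zeros in the closed unit disc. We always take $N$ in~\eqref{eq:hom} larger than every $k_i$.

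Let $m_I$ be the function on $S_I$ obtained from~\eqref{eq:gen} by deleting the terms with $\rho_i=0$ for some $i\in I$. It equals $m$ when all coordinates in $I$ are at least $N$. For fixed $y$ it is an exponential polynomial in $r$, that is, a finite sum of polynomials times exponentials. An exponential polynomial that vanishes when all its arguments are large vanishes identically. Hence $m_I$ is real and is determined by $m$.

Let $E_I$ be the real vector space spanned by the translates of $m_I$ in $r$. It has finite dimension. Suppose that $I\neq\emptyset$ and fix $i\in I$. Every $f\in E_I$ tends to zero as $r_i\to+\infty$, so
\begin{equation}\label{eq:supnonneg}
\sup_r f(r,y)\in[0,\infty].
\end{equation}
The shift by $e_i$ acts on $E_I$ and does not have the eigenvalue $1$. Its characteristic polynomial therefore gives real numbers $\chi_0,\dots,\chi_K$ with
\begin{equation}\label{eq:chi}
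\sum_{k=0}^K\chi_k=1,\qquad \sum_{k=0}^K\chi_kf(x+ke_i)=0\quad(f\in E_I,\ x\in S_I).
\end{equation}

\begin{definition}[Admissible measure]
Let $I\neq\emptyset$. The measure $m$ is \emph{admissible at $I$} if every non-zero $f\in E_I$ is strictly negative at all states or satisfies
\[
\sum_{y\in\N^{D\setminus I}}\ \sup_{r\in\Z^I}f(r,y)=\infty .
\]
For $I=D$ the sum has a single term. The measure is \emph{admissible} if it is admissible at every non-empty $I\subset D$.
\end{definition}

Finally, given $m$, we say that $q$ \emph{balances $I$} if $m_Iq^I=0$ on $S_I$. Balancing $D$ is the interior balance equation. Balancing $\emptyset$ means that $m$ is invariant.

\section{Measures that can be invariant}\label{sec:main}

This section shows that admissibility is the only obstruction.

\begin{theorem}\label{thm:main}
Let $m$ be a strictly positive generalized sum of geometric terms on $\N^d$. For homogeneous walks with bounded jumps, the following are equivalent.
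\begin{enumerate}
\item[(i)] Some locally communicating walk has invariant measure $m$.
\item[(ii)] The measure $m$ is admissible.
\item[(iii)] For every locally communicating walk $q$ there is a locally communicating walk $\tilde q$ with invariant measure $m$ such that $\tilde q^I=q^I$ for every $I$ that $q$ balances.
\end{enumerate}
\end{theorem}

In particular, if $q$ balances $D$, then (iii) changes the rates only within a finite distance of the boundary. The proof uses three lemmas. The first relates the balance equations of different faces.

\begin{lemma}\label{lem:faces}
(a) If $q$ balances $I$ and $I\subset I'$, then $q$ balances $I'$, and $fq^{I'}=0$ for all $f\in E_{I'}$.

(b) If $q$ balances $I\cup\{j\}$ for every $j\notin I$, then $(fq^I)(r,y)=0$ for all $f\in E_I$ whenever $\|y\|\ge2N$.
\end{lemma}

\begin{proof}
Let $I\subset I'$, and let $x\in S_I$ satisfy $x_j\ge2N$ for all $j\in I'\setminus I$. The balance equation at $x$ involves only states at which these coordinates are at least $N$. At those states $m_I=m_{I'}$ and $q^I=q^{I'}$, so
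\[
(m_Iq^I)(x)=(m_{I'}q^{I'})(x).
\]
The right-hand side is an exponential polynomial in the coordinates in $I'$, which gives (a) for $f=m_{I'}$. The choice $I'=I\cup\{j\}$ gives (b) for $f=m_I$. Both statements extend to all $f$ by translation invariance.
\end{proof}

The second lemma says that an element of $E_I$ cannot come close to a majorant that is constant in $r$, unless that majorant is small or balance fails nearby.

\begin{lemma}\label{lem:harnack}
Let $q$ be locally communicating and $I\ne\emptyset$. There are constants $R$ and $C$, depending only on $q$, $m$ and $I$, with the following property. Let $f\in E_I$, let $w$ be a function on $S_I$ that depends only on $y$, and let $x=(r,z)$. If $u=w-f$ is non-negative within distance $R+N$ of $x$, then
\[
|w(z)|\le C\Big(u(x)+\sum_{\|x'-x\|\le R}|(uq^I)(x')|\Big).
\]
\end{lemma}

\begin{proof}
Let $R=NKL$ and let $\varepsilon$ be the smallest positive rate. Suppose that the jump from $x''$ to $x'$ has positive rate and that $\|x'-x\|\le R$. All terms in the flow of $u$ into $x'$ are non-negative, so
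\[
\varepsilon u(x'')\le (uq^I)(x')+\gamma u(x').
\]
For $0\le k\le K$ there is a path of at most $KL$ jumps from $x+ke_i$ to $x$. It stays within distance $R$ of $x$. Iterating the inequality along this path bounds $u(x+ke_i)$ by a constant times the bracket in the statement. By~\eqref{eq:chi} we have $w(z)=\sum_k\chi_ku(x+ke_i)$, and the lemma follows.
\end{proof}

The third lemma repairs one face. It is the main step.

\begin{lemma}\label{lem:repair}
Let $m$ be admissible at $I\neq\emptyset$. Let $q$ be a locally communicating walk that balances $I\cup\{j\}$ for every $j\notin I$. Then there is a locally communicating walk $\tilde q$ that balances $I$ and satisfies $\tilde q^{I'}=q^{I'}$ whenever $I'\not\subset I$.
\end{lemma}

\begin{proof}
\emph{Step 1: a finite linear system.} The jumps of \emph{class} $c=(y,z,s)$, where $s\in\Z^I$, are the jumps from $(r+s,y)$ to $(r,z)$ with $r\in\Z^I$. Let $q_c$ be their common rate in $q^I$. The void classes $(y,y,0)$ are given rate $0$.

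For $n\ge2N$ let $\Lambda_n=\{y\in\N^{D\setminus I}:\|y\|\le n\}$. If $I=D$, this is a single point, of norm $0$. Let $\mathcal C_n$ be the set of classes with $y,z\in\Lambda_n$ and $\|s\|\le n$. On the finite-dimensional space of families $g=(g_z)_{z\in\Lambda_n}$ with $g_z\in E_I$, define the linear forms
\[
\sigma_c(g)=g_y(0,y)-g_z(s,y),\qquad \Delta(g)=\sum_{z\in\Lambda_n}(g_zq^I)(0,z).
\]
By Lemma~\ref{lem:faces}(b), only $z\in\Lambda_{2N}$ contributes to $\Delta$. We claim that for some $n$ there are numbers $t_c$ with
\begin{equation}\label{eq:lp}
t_c\ge-\tfrac12q_c\quad(c\in\mathcal C_n),\qquad \sum_{c\in\mathcal C_n}t_c\sigma_c=\Delta .
\end{equation}

\emph{Step 2: the claim implies the lemma.} Apply~\eqref{eq:lp} to the family with $g_z=f$ and all other components zero. The left-hand side is the net flow of $f$ out of $(0,z)$ under the signed rates $t$. The right-hand side is its net flow into $(0,z)$ under $q^I$. So every $f\in E_I$ is balanced at $(0,z)$ for the rates $q^I+t$. For $z\notin\Lambda_n$ the same holds by Lemma~\ref{lem:faces}(b). Since $E_I$ is translation invariant, $m_I(q^I+t)=0$ on $S_I$.

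Define $\tilde q$ by adding $t_c$ to the rate of every jump of class $c$ that starts in a state whose coordinates in $I$ all exceed $n$. These jumps end in $S$, and their new rate is $q_c+t_c\ge q_c/2$. Hence $\tilde q$ is a locally communicating walk. It satisfies~\eqref{eq:hom} with $n+1$ in place of $N$, and $\tilde q^I=q^I+t$. No rate is changed at a state with $x_j>n$ for some $j\notin I$. Therefore $\tilde q^{I'}=q^{I'}$ if $I'\not\subset I$.

\emph{Step 3: the dual solutions.} Suppose that~\eqref{eq:lp} has no solution for any $n$. Then $\Delta+\frac12\sum_{c\in\mathcal C_n} q_c\sigma_c$ is not a non-negative combination of the $\sigma_c$. By Farkas' lemma there is, for every $n$, a family $g=g^{(n)}$ with
\begin{equation}\label{eq:dual}
\sigma_c(g)\ge0\quad(c\in\mathcal C_n),\qquad \sum_{c\in\mathcal C_n}q_c\sigma_c(g)<-2\Delta(g).
\end{equation}
In particular $\Delta(g)\neq0$, so $g_z\neq0$ for some $z\in\Lambda_{2N}$. Take $R$ from Lemma~\ref{lem:harnack}, put $n_1=2N+R$, and let $n\ge n_1+R+N$. Fix a norm on $E_I$, and scale $g$ so that the largest norm of $g_z$, $z\in\Lambda_{n_1}$, equals $1$. Define
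\[
w(y)=g_y(0,y),\qquad \eta(z)=\sum_{c=(y,z,s)\in\mathcal C_n}q_c\sigma_c(g)\ge0,
\]
with $w=0$ outside $\Lambda_n$. By~\eqref{eq:dual} and the scaling, $\sum_z\eta(z)$ is bounded uniformly in $n$. So is $\sum_{z\in\Lambda_{n_1}}|w(z)|$.

\emph{Step 4: a uniform bound on $w$.} Let $2N\le\|z\|\le n-N$. Every class of positive rate that ends in $z$ belongs to $\mathcal C_n$. Also $(g_zq^I)(0,z)=0$ and $g_z(0,z)=w(z)$. Therefore, for every $r$,
\begin{equation}\label{eq:eta}
(wq^I)(r,z)=\big((w-g_z)q^I\big)(0,z)=\eta(z).
\end{equation}

Now let $n_1<\|z\|\le n-R-N$ and $u=w-g_z$. Within distance $R+N$ of $(0,z)$ we have $u(s,y)=\sigma_{(y,z,s)}(g)\ge0$, and $u(0,z)=0$. Within distance $R$ we have $(uq^I)(s,y)=\eta(y)$, by~\eqref{eq:eta} and Lemma~\ref{lem:faces}(b). Lemma~\ref{lem:harnack} gives
\[
|w(z)|\le C(2R+1)^d\sum_{\|y-z\|\le R}\eta(y).
\]
Summing over $z$ and using Step 3, we find a constant $C'$, independent of $n$, such that
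\begin{equation}\label{eq:l1}
\sum_{\|z\|\le n-R-N}|w(z)|\le C'.
\end{equation}

\emph{Step 5: the limit.} There are a point $z_0\in\Lambda_{n_1}$ and a subsequence along which $g^{(n)}_{z_0}$ has norm $1$ and converges to a non-zero $f\in E_I$. By~\eqref{eq:l1} we may assume that $w$ converges pointwise as well, and its limit $w_\infty$ is summable. The inequalities $\sigma_{(y,z_0,s)}(g)\ge0$ and the definition of $w$ give
\[
f(s,y)\le w_\infty(y)\quad\text{for all }(s,y)\in S_I,\qquad f(0,z_0)=w_\infty(z_0).
\]
Hence $\sum_y\sup_rf(r,y)<\infty$. By~\eqref{eq:supnonneg} we have $w_\infty\ge0$, so $f(0,z_0)\ge0$. This contradicts admissibility at $I$, and the claim is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) implies (ii).} Let $q$ be locally communicating with $mq=0$. Let $I\neq\emptyset$, and let $f\in E_I$ be such that $w(y)=\sup_rf(r,y)$ is summable. We must show that $f=0$ or $f<0$ everywhere.

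Let $P^I$ be the stochastic matrix of $q^I$, and $\bar P$ that of its $y$-component. By Lemma~\ref{lem:faces}(a), $f=fP^I\le wP^I=w\bar P$. Taking the supremum over $r$ gives $w\le w\bar P$. Both sides have the same finite sum, so they are equal, and $wq^I=0$. Lemma~\ref{lem:harnack} now yields
\[
0\le w(z)\le C\big(w(z)-f(r,z)\big)\quad\text{for all }(r,z).
\]
The infimum of the right-hand side over $r$ is zero. Thus $w=0$ and $f\le0$. If $f$ vanishes at some state, the balance equation makes it vanish at every state that jumps to this one. Since $q^I$ is irreducible, $f=0$ in that case.

\emph{(ii) implies (iii).} Suppose that the current walk fails to balance some non-empty set, and let $I$ be such a set of maximal size. Apply Lemma~\ref{lem:repair}. By Lemma~\ref{lem:faces}(a) no subset of $I$ was balanced. So every set $I'$ that was balanced keeps its walk $q^{I'}$, and $I$ becomes balanced as well. After finitely many steps we have a walk $q'$ that balances all non-empty sets.

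By Lemma~\ref{lem:faces}(b) with $I=\emptyset$, the function $\delta=mq'$ has finite support. Its sum is zero, because $m$ is summable and the rates are bounded. If $\delta\ne0$, let $\delta^\pm$ be its positive and negative parts, and increase the rate from $x$ to $x'$ by
\[
\frac{\delta^+(x)\,\delta^-(x')}{m(x)\sum_{x''}\delta^+(x'')}.
\]
This adds $\delta^+(x)$ to the flow out of $x$ and $\delta^-(x')$ to the flow into $x'$, so $m$ becomes invariant. Only finitely many rates change. The new walk is therefore homogeneous and has bounded jumps, and its walks on $S_I$, $I\neq\emptyset$, are those of $q'$.

\emph{(iii) implies (i).} Start from the walk in which every possible jump $\pm e_i$ has rate $1$.
\end{proof}

\section{Structure of $\Gamma$}\label{sec:structure}

We now specialize to the measures of~\cite{CBG15}. We say that $m$ is \emph{induced by $\Gamma$} if it has the form~\eqref{eq:sum}, with $\Gamma\subset(0,1)^d$ finite and all $\alpha(\rho)$ real and non-zero.

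For $I\neq\emptyset$, partition $\Gamma$ into \emph{blocks} of terms that agree in the coordinates in $I$. For $d=2$ and $|I|=1$ these are the maximal horizontally and vertically uncoupled partitions of~\cite{CBG15}. The terms of a block $B$ add up to
\[
m_B(r,y)=e^{-\theta_B\cdot r}v_B(y),\qquad \theta_B=(-\log\rho_i)_{i\in I}\quad(\rho\in B).
\]
The \emph{exponents} $\theta_B$ are distinct, so by Vandermonde's argument the $m_B$ form a basis of $E_I$. In particular, Lemma~\ref{lem:faces}(a) shows that each term of an invariant measure is balanced in the interior. We call $B$ \emph{definite} if $v_B$ does not take both signs.

\begin{theorem}\label{thm:test}
A measure induced by $\Gamma\subset(0,1)^d$ is admissible at $I$ if
\begin{enumerate}
\item[(a)] $v_B$ has no zero when $B$ is definite, and
\item[(b)] no $\theta_B$ lies in the convex hull of $0$ and the exponents of the definite blocks other than $B$.
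\end{enumerate}
Condition (a) is necessary for admissibility at $I$. For $I=D$, so is (b).
\end{theorem}

\begin{proof}
Let $f=\sum_B\ell_Bm_B\ne0$ satisfy $\sum_y\sup_rf(r,y)<\infty$. Let $\Pi$ be the convex hull of $0$ and the $\theta_B$ with $\ell_B\ne0$. If $\theta_B$ is a vertex of $\Pi$, there is a $\xi\in\Z^I$ such that $\theta\cdot\xi$ attains its maximum over $\Pi$ only at $\theta_B$. This maximum is positive. If $\ell_Bv_B(y)>0$ for some $y$, then $f(-n\xi,y)\to\infty$ as $n\to\infty$, which is excluded. So $B$ is definite, and $\ell_Bm_B<0$ by (a). Now (b) shows that every $\theta_B$ with $\ell_B\neq0$ is a vertex of $\Pi$. Hence $f<0$.

If (a) fails for $B$, then one of $\pm m_B$ is non-positive and has a zero, which violates admissibility. Finally, let $I=D$ and suppose that $\theta_B=\sum_{B'\neq B}\omega_{B'}\theta_{B'}$ with $\omega_{B'}\ge0$ and $\sum\omega_{B'}\le1$. By convexity of the exponential function,
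\[
f(r)=e^{-\theta_B\cdot r}-\sum_{B'\ne B}\omega_{B'}e^{-\theta_{B'}\cdot r}\le1-\sum_{B'\ne B}\omega_{B'}=f(0).
\]
This non-zero $f\in E_D$ is bounded above and has $f(0)\ge0$, which violates admissibility.
\end{proof}

\section{Signs of the coefficients}\label{sec:signs}

The negative coefficient of~\cite[Theorem 5]{CBG15} persists in every dimension and for all bounded jumps, and a second positive coefficient is needed too. No other restriction on the two counts holds in all dimensions.

\begin{theorem}\label{thm:signs}
(a) Let the invariant measure of an irreducible homogeneous walk with bounded jumps be induced by $\Gamma\subset(0,1)^d$, where $|\Gamma|\ge2$. Then at least two coefficients are positive and at least one is negative.

(b) Let $n_+\ge2$, $n_-\ge1$ and $d=n_++n_--1$. Then some locally communicating homogeneous walk with bounded jumps on $\N^d$ has an invariant measure that is induced by a set $\Gamma\subset(0,1)^d$ with exactly $n_+$ positive and $n_-$ negative coefficients.
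\end{theorem}

\begin{proof}
(a) Choose $\xi\in\N^d$ such that the numbers $\rho^\xi$, $\rho\in\Gamma$, are distinct, and let $\rho_*$ give the largest. Since $m(n\xi)>0$ for all $n$, we have $\alpha(\rho_*)>0$. It suffices to show that the other coefficients do not all have the same sign. Suppose that they do. Then
\[
m(x)=\alpha(\rho_*)\rho_*^x\pm h(x),\qquad h(x)=\sum_{\rho\ne\rho_*}|\alpha(\rho)|\rho^x .
\]
Put $I(x)=\{i:x_i\ge2N\}$. Let $Z$ be the set of states $x$ for which some $\rho\in\Gamma\setminus\{\rho_*\}$ agrees with $\rho_*$ in the coordinates in $I(x)$. It contains the origin. The coordinates outside $I(x)$ are bounded, so there is an $\varepsilon>0$ with $h(x)\ge\varepsilon\rho_*^x$ on $Z$.

If $x\notin Z$, then $\{\rho_*\}$ is a block for $I(x)$. The balance equations of $q$ and $q^{I(x)}$ at $x$ coincide. By Lemma~\ref{lem:faces}(a), the term with ratio $\rho_*$ is balanced at $x$, and hence so is $h$.

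It follows that $u(x)=\max(\varepsilon\rho_*^x-h(x),0)$ satisfies $u\le uP$ everywhere. Since $u$ is summable, $u=uP$. Since $u(0)=0$, irreducibility gives $u=0$. But $u(n\xi)>0$ for large $n$, a contradiction.

(b) Fix $0<a<b<1$. For $0\le k<d$, let $m_k$ be the geometric term with ratio $b$ in the first $k$ coordinates and $a$ in the others. Let $m_d$ have ratio $b$ in the last coordinate and $a$ in the others. For $\beta_1,\dots,\beta_d>1$ put
\[
m=m_0+\sum_{k=1}^{d-1}\beta_k(m_k-m_{k-1})+\beta_d(m_d-m_0).
\]
All brackets are non-negative, so $m>0$. The coefficient of $m_0$ is negative, and those of $m_{d-1}$ and $m_d$ are positive. The other $d-2$ coefficients are $\beta_k-\beta_{k+1}$. So the required signs occur on a non-empty open set of vectors $\beta$.

As $\beta$ ranges over $\mathbb R^d$, the coefficient vector ranges over the hyperplane $\sum\alpha=1$. Each value $v_B(y)$ is a non-zero linear form in the coefficients, so it does not vanish on all of this hyperplane. By avoiding countably many hyperplanes we can therefore choose $\beta$ so that no $v_B$ has a zero, for any $I$. By Theorems~\ref{thm:main} and~\ref{thm:test}, it remains to check condition (b) of Theorem~\ref{thm:test}.

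Suppose that $\theta_B=\sum\omega_{B'}\theta_{B'}$, with a sum over definite blocks $B'\ne B$, $\omega_{B'}\ge0$ and $\sum\omega_{B'}\le1$. The exponents are distinct vertices of the cube $[-\log b,-\log a]^I$. Hence $\sum\omega_{B'}<1$, and consequently every coordinate of $\theta_B$ equals $-\log b$. This forces $I=\{d\}$ or $d\notin I$.

Let $i=\min I$. Let $j=1$ if $I=\{d\}$, and $j=d$ otherwise. In both cases the terms with $\rho_i=a$ form a single block $B_0$, and
\[
v_{B_0}(ne_j)=\beta_jb^n+(1-\beta_i-\beta_j)a^n .
\]
This is negative for $n=0$ and positive for large $n$, so $B_0$ is not definite. The exponent of every definite block thus has $i$-th coordinate $-\log b$. Comparing $i$-th coordinates gives $\sum\omega_{B'}=1$, a contradiction.
\end{proof}

For a smaller class of walks, positive mixtures can be excluded without any finiteness assumption. Call a walk \emph{simple} if its jumps satisfy $\|s\|\le1$ and, whenever $x+s\in S$, the rate $q_s(x)$ depends only on $s$ and on $\{i:x_i=s_i=0\}$. For $d=2$ this is the model of~\cite{CBG15}, for which countable positive mixtures are excluded in~\cite{CBG13} under a regularity condition. Our proof is an entropy argument in the spirit of~\cite{Holley}.

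\begin{theorem}\label{thm:mixture}
Suppose that an irreducible simple walk has a summable invariant measure $m(x)=\int\rho^x\,\nu(d\rho)$, where $\nu$ is a positive Borel measure on $(0,1)^d$. Then $\nu$ is concentrated at one point.
\end{theorem}

\begin{proof}
Fix $i$. Because the walk is simple, the flow of $\rho^x$ from $\{x_i=n\}$ to $\{x_i=n+1\}$ equals $\rho_i^nF^+(\rho)$, and the reverse flow equals $\rho_i^{n+1}F^-(\rho)$, with $F^\pm$ independent of $n\ge0$. After integration against $\nu$ the two flows are equal. So the images of $F^+\nu$ and $\rho_iF^-\nu$ under $\rho\mapsto\rho_i$ have the same moments, and they coincide. Therefore
\[
\int\frac{|\log\rho_i|}{1-\rho_i}F^+\,d\nu=\int\frac{\rho_i|\log\rho_i|}{1-\rho_i}F^-\,d\nu\le\gamma\sum_xm(x)<\infty .
\]
Summing over $i$ gives the absolutely convergent identity
\begin{equation}\label{eq:zero}
\sum_{x,s}q_s(x)\int\rho^x\log(\rho^s)\,d\nu=0 .
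\end{equation}
For every possible jump, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int\rho^x\log(\rho^s)\,d\nu\le m(x)\log\frac{m(x+s)}{m(x)} .
\end{equation}
The right-hand side is at most $m(x+s)$, so its sum against $q_s(x)$ converges absolutely too. This sum is zero. Indeed, $\sum m(x)q_s(x)(\phi(x+s)-\phi(x))=0$ for the bounded functions $\phi=\max(\log m,-n)$, and dominated convergence applies as $n\to\infty$.

By~\eqref{eq:zero}, equality holds in~\eqref{eq:jensen} whenever $q_s(x)>0$. For such $s$, the function $\rho^s$ is constant $\nu$-almost everywhere. By irreducibility each $e_i$ is a sum of such jumps, so each $\rho_i$ is constant $\nu$-almost everywhere.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $0<a<b<1$, $\zeta=b/a$ and $|x|=x_1+\dots+x_d$. In the first example the criterion is solved completely for a family in every dimension.

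\begin{example}\label{ex:star}
Let $d\ge2$, let all $\beta_i>0$, and put
\[
m(x)=a^{|x|}\Big(1+\sum_i\beta_i(\zeta^{x_i}-1)\Big).
\]
This measure is invariant for some locally communicating walk if and only if all $\beta_i>1$. For a given $I$ there is a one-term block for each $i\in I$. The remaining terms form a block $B_0$ with
\[
v_{B_0}(y)=a^{|y|}\Big(1-\sum_{i\in I}\beta_i+\sum_{j\notin I}\beta_j(\zeta^{y_j}-1)\Big).
\]
If all $\beta_i>1$, then $v_{B_0}$ is negative for $I=D$ and takes both signs for $I\neq D$. So condition (a) of Theorem~\ref{thm:test} holds. By the cube argument in the proof of Theorem~\ref{thm:signs}(b), condition (b) could fail only for $|I|=1$ and the one-term block. But in that case there is no other definite block.

If $\beta_i\le1$, take $I=\{i\}$ and $f=(1-\beta_i)b^ra^{|y|}-m_{B_0}\neq0$. Then $f(0,0)=0$ and $f\le(1-\beta_i)(b^r-a^r)a^{|y|}\le a^{|y|}$. So $m$ is not admissible.
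\end{example}

The admissible symmetric members of this family do not need long jumps.

\begin{example}
Let $d\ge2$ and $d-1<\kappa<d$. For $\beta_i=1/(d-\kappa)$ the measure above is proportional to $a^{|x|}(\sum_i\zeta^{x_i}-\kappa)$. Consider $d$ queues. Each has arrivals at rate $\lambda_k$. A non-empty queue has departures at rate $\mu_k$ and passes a customer to each other queue at rate $\tau_k$. Here $k$ counts the queues that are empty both before and after the jump, so the walk is simple.

Put $n=d-k$, $\delta_k=\lambda_k-a\mu_k$ and $V_k=n\delta_k(1-a)/a-k\delta_{k-1}$. At a state with $k<d$ empty queues, collect the constant term and the coefficient of each $\zeta^{x_i}$ with $x_i>0$. This shows that balance holds if
\begin{align*}
(\kappa-k)V_k&=k(\zeta-1)(a\mu_{k-1}+n\tau_{k-1}),\\
(1-b)\mu_k&=(\zeta-1)(n-1)\tau_k+\frac{\zeta V_k}{\zeta-1}-\frac{\delta_k}{a}-k\tau_{k-1}.
\end{align*}
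Solve these equations for $k=0,1,\dots,d-1$ in turn. The first determines $\delta_k\ge0$. For $k\le d-2$, the second gives $\mu_k>0$ when $\tau_k$ is large. Substitution shows that $(1-b)\mu_{d-1}$ is affine in $\tau_{d-2}$, with slope $(d-1)(d-\kappa)/(\kappa-d+1)>0$. So all rates can be made positive. Balance at the origin follows by summing the other equations.

For instance, take $d=3$, all $\mu_k=12$, $(\lambda_0,\lambda_1,\lambda_2)=(3,4,9)$ and $(\tau_0,\tau_1)=(3,1)$. The invariant measure is
\[
m(x)=4^{-|x|}\big(2^{x_1}+2^{x_2}+2^{x_3}-\tfrac52\big).
\]
It has four terms, whereas the number of terms for Brownian motion in a wedge is always odd~\cite{DM}.
\end{example}

Next, admissibility can hold through a divergent sum of finite suprema. In particular, condition (b) of Theorem~\ref{thm:test} is not necessary when $I\ne D$.

\begin{example}
Let $m(x)=4^{-x_1}(2\cdot2^{-x_2}+8^{-x_2})-2\cdot16^{-x_1}8^{-x_2}$. Theorem~\ref{thm:test} applies to $I=\{2\}$ and $I=\{1,2\}$. For $I=\{1\}$ both blocks are definite and (b) fails. The only functions that are neither negative nor unbounded above in $r$ are $0$ and
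\[
f(r,y)=\ell\,4^{-r}(2\cdot2^{-y}+8^{-y})-\ell'\,16^{-r}8^{-y},\qquad \ell,\ell'>0 .
\]
This is a quadratic in $4^{-r}$, and its supremum is of order $2^y$. So $m$ is admissible.
\end{example}

Finally, both pairwise coupling and Theorem~\ref{thm:signs}(a) can fail when the ratios are not positive.

\begin{example}
Let $m(x)=b^{|x|}+\frac12(-a)^{|x|}$. For every $I\neq\emptyset$, the space $E_I$ consists of the functions $\ell b^{|x|}+\ell'(-a)^{|x|}$. If $\ell'\neq0$ or $\ell>0$, such a function is unbounded above as $r_i\to-\infty$. Otherwise it is zero or negative everywhere. Hence $m$ is the invariant measure of a locally communicating walk, although its two terms share no ratio and both coefficients are positive.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have characterized the finite sums of geometric terms that are invariant for some locally communicating homogeneous walk with bounded jumps, in every dimension. Once interior balance holds, the existence of suitable boundary rates depends on the measure alone. For ratios in $(0,1)$ we have also determined the possible numbers of positive and negative coefficients, with the dimension left free.

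Several questions remain. The proof of Lemma~\ref{lem:repair} finds the boundary rates by solving finite linear programs of increasing size. This process stops for an admissible measure, but we have no bound on when it does, and no finite test for admissibility in general. The necessity part of Theorem~\ref{thm:main} uses local communication, so it does not cover the walks without transitions to the north, north-east and east that are treated in~\cite{AWZ}. Finally, we have not determined which sign counts occur in a fixed dimension $d\ge3$, or which admissible measures can be realized with nearest-neighbour jumps.

\end{document}
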